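# Optimal Voting on a Line: The Limits of Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters draw utilities independently from a neutral distribution with suitable moments, a positional scoring rule (PSR) asymptotically maximizes expected power mean welfare. Armstrong and Mattei, who proved this, ask what happens under Euclidean preferences, and their experiments suggest that Borda may be optimal on the cube. We study the one-dimensional cube, where voters and $m$ alternatives are uniform on an interval. We fix any finite power mean parameter $p$, let the number of voters tend to infinity, and measure the welfare lost relative to the best social choice function. Every PSR has positive loss when $m\ge3$. As $m\to\infty$, we prove that the smallest loss of any nonincreasing score vector is $(\kappa_p+o(1))\sqrt{\ln m/48}\;m^{-3/2}$, for an explicit constant $\kappa_p$. One vector, with a plateau around the middle rank, attains this for all $p$. Borda loses $(\kappa_p+o(1))/(36m)$, so it is suboptimal by an unbounded factor. Finally, we construct a non-monotone score vector with loss $O(m^{-5/3}\ln^{1/3}m)$. For large $m$ it outperforms every monotone one.

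## 1 Introduction

A voting rule sees rankings, while the quality of its decision depends on the utilities behind them. If the distribution of those utilities is known, we can ask which rule has the highest expected social welfare. For independent voters with neutral utilities, the answer is a positional scoring rule. This holds exactly for utilitarian welfare [1, 4]. Armstrong and Mattei [2] show that it holds asymptotically across the power mean family, under a moment condition.

Euclidean preferences fall outside these results. All voters respond to the same randomly placed alternatives, so their utilities are dependent. Armstrong and Mattei leave this domain open. On the cube, their numerically optimized vectors perform almost identically to Borda, and they suggest that Borda or a similar vector may be exactly optimal.

This raises two questions. Does some PSR remain optimal among all social choice functions? If not, how close can a PSR come, and is Borda the closest?

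*Contribution.* We study both questions on the unit interval, for every finite power mean parameter $p$, in the limit of many voters. A short argument shows that no PSR is optimal for $m\ge3$. Our main result is a lower bound on the loss of every *feasible* (nonincreasing and nonconstant) score vector as $m\to\infty$. We also construct a vector that matches the bound, including its leading constant. Borda's loss is larger by a factor of order $\sqrt{m/\ln m}$.

We then show that feasibility itself has an unbounded cost. A vector that sometimes awards more points to a lower rank beats our lower bound by a polynomial factor. This cannot happen in the independent model of [2], whose optimal vector is always decreasing. Table 1 collects the results.

| Rule | Regret |
|---|---|
| Borda | $(\kappa_p+o(1))\,\frac1{36}\,m^{-1}$ (Theorem 4) |
| Best feasible PSR | $(\kappa_p+o(1))\sqrt{\frac{\ln m}{48}}\;m^{-3/2}$ (Theorems 2 and 3) |
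| Comb vector (infeasible) | $O(m^{-5/3}\ln^{1/3}m)$, and positive (Theorems 5 and 1) |
| Any Condorcet-consistent rule | $0$ (median voter theorem [3]) |

*Table 1: Expected welfare lost on the unit interval, for fixed $p\in\mathbb R$. The limit $n\to\infty$ is taken first, then $m\to\infty$. For utilitarian welfare, $\kappa_1=1$.*

## 2 Related Work

*Average-Case Welfare.* Apesteguia et al. [1] and Boutilier et al. [4] derive the utilitarian-optimal PSR for independent voters, and Armstrong and Mattei [2] treat power means. Gonczarowski et al. [9] give guarantees for PSRs that do not know the utility distribution. These results all use independence. Spatial models have been compared by simulation [10, 14].

*Random Alternatives in a Metric Space.* The closest theoretical work is that of Tomlinson et al. [15], who study our model with a continuum of voters. They show that the plurality winner is asymptotically uniform, while the instant runoff winner lies in $[1/6,5/6]$ with probability tending to one. Like them, we work with the gaps between alternatives. Cheng et al. [7] characterize the positional rules with constant expected distortion in general metric spaces when alternatives are sampled from the voters. Neither paper identifies the best score vector on the line or its rate.

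*Borda and Condorcet Winners.* It is classical that PSRs can miss a Condorcet winner [8], and Theorem 1 is a version of this fact for our distribution. Cervone et al. [5] prove that Borda does not maximize Condorcet efficiency for three alternatives under impartial anonymous culture. Kilgour et al. [12] find by simulation that Borda need not be best, depending on the preference model.

*Techniques.* One half of our lower bound ends with the Hammersley–Chapman–Robbins argument [6, 11]. The exponent $1/3$ in our proofs comes from the balance between a parabola and a random walk, as in cube root asymptotics [13].

## 3 Model

We place $n$ voters and $m\ge3$ alternatives independently and uniformly on $[0,1]$. A voter at $v$ has utility $1-|v-x|$ for an alternative at $x$ and ranks alternatives by utility. This is the Euclidean Cube distribution of [2] in dimension one. A social choice function (SCF) sees only the rankings.

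For the analysis, index the alternatives so that $x_1<\dots<x_m$. We use the standard representation
$$x_j=\frac{g_0+\dots+g_{j-1}}{T},\qquad T=g_0+\dots+g_m,$$
where the *gaps* $\mathbf g=(g_0,\dots,g_m)$ are independent exponentials of mean one. Let $N$ be the number of alternatives to the left of $1/2$, so $N\sim\mathrm{Bin}(m,1/2)$. We also write
$$C_j=\sum_{i>j}g_i-\sum_{i<j}g_i=T(1-x_j-x_{j+1}).$$

### 3.1 Social Welfare

Fix $p\in\mathbb R$ throughout. Let $\psi_p(t)=(t^p-1)/p$, with $\psi_0=\ln$. The power mean welfare of an alternative that gives the voters utilities $u_1,\dots,u_n$ is $\psi_p^{-1}(\frac1n\sum_i\psi_p(u_i))$. Let $\mathrm{ESW}_p(f)$ be the expected welfare of the winner under $f$, and let $\mathrm{OPT}_n$ be its maximum over all SCFs.

**Definition 1 (Regret).** $R_p(f)=\limsup_{n\to\infty}\big(\mathrm{OPT}_n-\mathrm{ESW}_p(f)\big)$.

As $n\to\infty$, the welfare of an alternative at $x\in(0,1)$ converges almost surely to
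$$w_p(x)=\psi_p^{-1}\Big(\int_0^1\psi_p(1-|v-x|)\,dv\Big).$$
The integral has derivative $\psi_p(1-x)-\psi_p(x)$. So the *loss* $\ell(x)=w_p(\frac12)-w_p(x)\in[0,1]$ is a strictly increasing function of $|x-\frac12|$. Differentiating again gives, as $x\to\frac12$,
$$\ell(x)=(\kappa_p+o(1))(x-\tfrac12)^2,\qquad \kappa_p=\big(2w_p(\tfrac12)\big)^{1-p}. \tag{1}$$
In particular, $\ell(x)=O((x-\frac12)^2)$ on all of $(0,1)$.

The alternative nearest $1/2$ is preferred to each rival on more than half of the interval. It is therefore almost surely the Condorcet winner for all large $n$. By bounded convergence, every Condorcet-consistent rule has regret zero, and
$$\lim_{n\to\infty}\mathrm{OPT}_n=\mathbb E\max_j w_p(x_j)=w_p(\tfrac12)-O(m^{-2}).$$
A uniformly random winner has positive regret. Hence $f$ is asymptotically average-case optimal in the sense of [2] exactly when $R_p(f)=0$.

### 3.2 Positional Scoring Rules

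The PSR with vector $\mathbf s\in\mathbb R^m$ awards $s_k$ points for rank $k$ and elects an alternative with the highest total. We write $R_p(\mathbf s)$ for its regret. Ties are broken uniformly, which we implement by an independent, uniformly random priority order. The *drops* of $\mathbf s$ are $d_k=s_k-s_{k+1}$. As in [2], $\mathbf s$ is *feasible* if all drops are nonnegative and $s_1>s_m$.

Define the linear forms
$$S_j(\mathbf g)=\sum_{i\ge j}g_i\,(s_{i-j+1}+s_{m+1-j})+\sum_{i<j}g_i\,(s_{j-i}+s_j).$$
For $j<j'$, put $h=j'-j$ and $D_k=s_k-s_{k+h}$. Subtracting gives
$$
\begin{aligned}
S_{j'}-S_j={}&\sum_{i\ge j'}g_i\,(D_{i-j'+1}+D_{m+1-j'})-\sum_{i<j}g_i\,(D_{j-i}+D_j)\\
&+\sum_{j\le i<j'}g_i\,(s_{j'-i}-s_{i-j+1}+s_{j'}-s_{m+1-j}).
\end{aligned}\tag{2}
$$
For neighbours, $\Delta_j:=S_{j+1}-S_j$ equals
$$\Delta_j=\sum_{k=1}^{m-j}g_{j+k}(d_k+d_{m-j})-\sum_{k=1}^{j}g_{j-k}(d_k+d_j)+g_j(s_{j+1}-s_{m+1-j}). \tag{3}$$
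Let $J$ be the maximizer of $S_j$ that comes first in the priority order.

**Lemma 1.** *Almost surely, for all large $n$, the PSR elects a maximizer of $S_j$. If $\mathbf s$ is feasible, it elects $J$, and*
$$R_p(\mathbf s)=\mathbb E\,\ell(x_J)-O(m^{-2}), \tag{4}$$
*where the error term does not depend on $\mathbf s$.*

*Proof.* We claim that a random voter gives alternative $j$ mean score $S_j/(2T)$. By linearity it suffices to check $k$-approval for $1\le k\le m$. The voters to the right of $x_j$ who approve $j$ have measure $(x_{j+k}-x_j)/2$ if $j+k\le m$, and $1-x_j$ otherwise. This is the first sum in $S_j$ divided by $2T$. The left side is symmetric. The law of large numbers now gives the first assertion.

Almost surely, $S_j(\mathbf g)=S_{j'}(\mathbf g)$ only if the two forms are identical. For feasible $\mathbf s$, (2) then forces $D_k=0$ for all $k\le\max(j,m+1-j')$. So $\mathbf s$ is constant on the first $\max(j',m+1-j)$ ranks. No voter ranks $j$ or $j'$ below these ranks, so the two alternatives also tie for every finite $n$. The winner is therefore eventually $J$, and (4) follows by bounded convergence. ∎

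## 4 Optimal Feasible Rules

We first check that the optimality of PSRs among all SCFs does not extend to the line.

**Theorem 1.** *For every $p\in\mathbb R$, $m\ge3$ and $\mathbf s\in\mathbb R^m$, we have $R_p(\mathbf s)>0$.*

*Proof.* Suppose $R_p(\mathbf s)=0$. By Lemma 1, the alternative nearest $1/2$ maximizes $S_j$ for almost every $\mathbf g$. Near a positive vector with $C_1=0$, that alternative is 1 or 2 according to the sign of $C_1$. By continuity, $\Delta_1$ vanishes on an open subset of the hyperplane $C_1=0$, so $\Delta_1$ is a multiple of $C_1$.

Comparing coefficients in (3) shows that all drops are equal and that $s_2=s_m$. As $m\ge3$, the vector is constant. It then elects a uniformly random alternative, which has positive regret, a contradiction. ∎

Our main result quantifies the failure for all feasible vectors, including those tuned to $m$ and $p$.

**Theorem 2 (Lower Bound).** *Fix $p\in\mathbb R$. As $m\to\infty$,*
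$$\inf_{\mathbf s\text{ feasible}}R_p(\mathbf s)\ \ge\ (\kappa_p-o(1))\sqrt{\frac{\ln m}{48}}\;m^{-3/2}.$$

The proof rescales the gaps by factors close to one. The factors are chosen to move the best alternative to the left while preventing the winner from following it. The proofs of this and the remaining theorems are in Appendix A.

### 4.1 The Shape of the Best Feasible Vector

**Definition 2 (Plateau Vector).** For large $m$, choose
$$H=\sqrt{m\big(\ln m+\sqrt{\ln m}\big)/12}+O(1)$$
so that $m/2-H$ is an integer, and let $V=\sqrt m\ln^2m$. Put $z_k=k-m/2$ and $\beta(z)=\operatorname{sgn}(z)\max(|z|-H,0)$. The *plateau vector* $\mathbf s^{\rm pl}$ has $s_m=0$ and drops
$$
d_k=\begin{cases}1& z_k<-V,\\[2pt] \mathbf 1[|z_k|>H]+\frac2m\big(V+z_k-2\beta(z_k)\big)&|z_k|\le V,\\[2pt] 2&z_k>V.\end{cases}
$$

This vector is feasible, since $|z-2\beta(z)|\le|z|$. It falls at Borda's rate over almost all of the top half and is nearly flat over about $2H$ central ranks. It does not depend on $p$.

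**Theorem 3 (Matching Construction).** *Fix $p\in\mathbb R$. As $m\to\infty$,*
$$R_p(\mathbf s^{\rm pl})=(\kappa_p+o(1))\sqrt{\frac{\ln m}{48}}\;m^{-3/2}.$$

**Remark (Source of the Constant).** Informally, the best alternative has index about $N$, which is typically of order $\sqrt m$ away from $m/2$. If $\mathbf s$ slopes near the middle rank, the last term of (3) gives a single random gap a weight of order $\sqrt m$. This noise displaces the winner by about $m^{1/3}$ indices.

A plateau of half-width $H$ removes that noise unless $|N-m/2|>H$. However, it also hides about $2H$ outermost gaps from the comparison. The mean squared displacement is then roughly $H/2+m^{2/3}e^{-2H^2/m}$, which is smallest at $H\sim\sqrt{m\ln m/12}$. Theorem 2 shows that no feasible vector avoids this trade-off.

### 4.2 Comparison with Borda

**Theorem 4 (Borda).** *Fix $p\in\mathbb R$. As $m\to\infty$, the Borda vector has regret $(\kappa_p+o(1))/(36m)$.*

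The proof shows that the Borda winner lies about one third of the way from the centre of the interval to the median alternative. Borda thus inherits the sampling error of that median. The term of order $V/m$ in Definition 2 cancels the corresponding bias of the plateau vector.

## 5 Improving on Feasible Rules

The optimization experiments in [2] search only over feasible vectors. We now show that this restriction is costly when $m$ is large. The idea is to flatten only every $h$-th central rank and leave the other Borda scores unchanged.

**Definition 3 (Comb Vector).** For large $m$, let $h$ be an odd integer with $h=(m\ln m)^{1/6}+O(1)$. Choose an integer $K=m/2-2\sqrt{m\ln m}+O(h)$ such that $h$ divides $m+1-2K$. The *teeth* are $\mathcal T=\{K,K+h,\dots,m+1-K\}$, and
$$s^{\rm comb}_k=\begin{cases}m-K-\dfrac{(k-K)^2}{hm}&k\in\mathcal T,\\[6pt] m-k&k\notin\mathcal T.\end{cases}$$

**Theorem 5.** *Fix $p\in\mathbb R$. As $m\to\infty$, $R_p(\mathbf s^{\rm comb})=O(m^{-5/3}\ln^{1/3}m)$. Consequently, the regret of every feasible vector is larger by a factor $\Omega((m\ln m)^{1/6})$.*

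With high probability, only an alternative whose left-to-right index is a tooth can win. This costs a rounding error of order $h$ indices. In exchange, the comb hides about $h$ times fewer gaps than a plateau of the same width.

## 6 Discussion

On the line, with many voters and at least three alternatives, no PSR maximizes expected power mean welfare. We determined the regret of the best feasible PSR to first order as $m\to\infty$, showed that Borda is far from it, and showed that an infeasible vector does better still.

All three regrets tend to zero as $m$ grows, so these rules look alike on a scale normalized by a random winner. Our results are asymptotic and make no prediction about which vector is best at the values $n=100$, $m=20$ used in [2]. Two questions remain open.

*Unrestricted Score Vectors.* For infeasible vectors, our only lower bound is the positivity in Theorem 1. We do not know whether the exponent $5/3$ is optimal.

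*Higher Dimensions.* Our proofs use the left-to-right order of the alternatives. We do not know whether Borda is within a constant factor of the best PSR on cubes of dimension two or more.

## Appendix A: Deferred Proofs

Throughout, $m$ is large, $L=\ln m$ and $V=L^2\sqrt m$. The notation $\tilde O(\cdot)$ hides a fixed power of $L$, and never hides dependence on $\mathbf s$ or $\mathbf g$.

### A.1 Regular Gaps

Call $\mathbf g$ *regular* if $|\sum_{i\in I}(g_i-1)|\le L^2\sqrt{|I|}$ for every interval $I\subseteq\{0,\dots,m\}$. By Bernstein's inequality and a union bound, regularity fails with probability $m^{-\omega(1)}$. Since $\ell\le1$, irregular gaps make a negligible contribution to every regret below.

For regular $\mathbf g$, we have $\max_ig_i=\tilde O(1)$ and $T=m+\tilde O(\sqrt m)$. The identity
$$T(x_j-\tfrac12)=\tfrac12\Big(\sum_{i<j}g_i-\sum_{i\ge j}g_i\Big) \tag{5}$$
gives $|N-m/2|<V$. Since $T|x_N-\frac12|\le g_N$, we also have
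$$T(x_j-\tfrac12)=j-N+O\big(L^2\sqrt{|j-N|+1}\big),\qquad C_j=-2T(x_j-\tfrac12)+\tilde O(1). \tag{6}$$
Note that $C_j>0$ for $j<N$ and $C_j<0$ for $j>N$.

**Lemma 2.** *Let $\mathbf g$ be regular and let $j_0$ be an index. Suppose that for $\min(J,j_0)\le j<\max(J,j_0)$,*
$$\Delta_j=a_j(j_0-j)+b_j(g_j-1)+\tilde O(m^{1/4}),$$
*where $a_j\ge1$ and $(b_j)$ is monotone with $|b_j|=\tilde O(\sqrt m)$. Then $|J-j_0|=\tilde O(m^{1/3})$.*

*Proof.* Let $r=|J-j_0|$. Summation by parts and regularity bound $|\sum_j b_j(g_j-1)|$ by $\tilde O(\sqrt{rm})$. Therefore
$$0\le S_J-S_{j_0}\le-\tfrac12r(r-1)+\tilde O\big(\sqrt{rm}+rm^{1/4}\big),$$
which gives the claim. ∎

### A.2 The Lower Bound

*Proof of Theorem 2.* Take any sequence of feasible vectors, one for each $m$, and put $Y=\min(|J-N|,\sqrt m)$. If $\mathbf g$ is regular and $|J-N|\ge L^5$, then (6) gives $|x_J-\frac12|\ge(1-o(1))Y/m$. By (1), (4) and the monotonicity of the loss,
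$$R_p(\mathbf s)\ge(\kappa_p-o(1))\,\mathbb E[Y^2]/m^2-\tilde O(m^{-2}). \tag{7}$$

Fix $0<\gamma<1/100$. In this subsection, choose $H=\sqrt{(1/12-2\gamma)mL}+O(1)$ so that $K=m/2-H$ is an integer. Define
$$Q=s_K-s_{m-K},\qquad B=s_{\lceil m/5\rceil}-s_K.$$
Thus $Q$ is the total drop across the central ranks, and $B$ is the total drop across a long range of ranks before them. Lemmas 3 and 4 below cover the two possible cases. Together they give $\mathbb E[Y^2]\ge(1-\gamma-o(1))H/2$. Substituting in (7) and letting $\gamma\to0$ proves the theorem. ∎

Both lemmas compare $\mathbf g$ with a rescaled vector $g_i'=(1+\eta_i)g_i$, where $\eta$ is deterministic. Both elections use the same priority order. We write $J',N',T',x'_k$ for the quantities computed from $\mathbf g'$. The basic observation is:
$$\text{if } j:=J'\ <\ j':=J,\quad\text{then}\quad (S_{j'}-S_j)(\mathbf g'-\mathbf g)<0. \tag{8}$$
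Indeed, $S_{j'}-S_j$ is nonnegative at $\mathbf g$ and nonpositive at $\mathbf g'$. It cannot vanish at both, because each of $j,j'$ would then have priority over the other.

**Lemma 3 (Flat Centre).** *If $Q\le Bm^{-1/2-\gamma}$, then $\mathbb E[Y^2]\ge(1-\gamma-o(1))H/2$.*

*Proof.* Let $b=\lfloor(1-\gamma)H\rfloor$, $\tau=\sqrt{b/2}$ and $X=(J-N)/\tau$. We need only consider those $m$ for which $\mathbb E[Y^2]\le\tau^2$. For these, $\Pr(|X|>A)\le A^{-2}$ whenever $0<A\le L$.

Fix $\theta\in(0,1)$. Set $\varepsilon=\theta/\sqrt{2b}$, $\lambda=\varepsilon m^{-1/2-\gamma/2}$, and
$$\eta_i=\varepsilon\,\mathbf 1[i<b]-\varepsilon\,\mathbf 1[i>m-b]+\lambda\,\mathbf 1[i\ge0.6m].$$

**Step 1: the two distributions are close.** The $\chi^2$-divergence of the law of $\mathbf g'$ from that of $\mathbf g$ is
$$\chi^2=\prod_i(1-\eta_i^2)^{-1}-1\ \longrightarrow\ e^{\theta^2}-1.$$
Let $F$ be a bounded function of the gaps and the priority order, and let $F'$ be its value at $\mathbf g'$. By Cauchy–Schwarz,
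$$|\mathbb EF'-\mathbb EF|\le\sqrt{\chi^2\,\mathbb E[F^2]}. \tag{9}$$
In particular, an event of probability $o(1)$ for $\mathbf g$ also has probability $o(1)$ for $\mathbf g'$.

Define
$$q=\sum_{K\le k<m-K}d_k\Big(\mathbf 1\big[|k-N|\le3\tau L\big]+\mathbf 1\big[|k-(m-N)|\le3\tau L\big]\Big).$$
Each value of $N$ has probability at most $m^{-1/2}$, so $\mathbb Eq=O(Q\tau L/\sqrt m)$. Put $X'=(J'-N')/\tau$. With probability $1-o(1)$, all of the following hold:

- $\mathbf g$ and $\mathbf g'$ are regular;
- $|X|\le L$ and $|X'|\le L$;
- $|N-m/2|\le\gamma H/2$;
- $q\le Q\tau L^2/\sqrt m$.

We assume these in Steps 2 and 3.

**Step 2: the best alternative moves left.** By (5),
$$T'(x'_N-\tfrac12)=(1+o(1))\varepsilon b-O(\lambda m)+\tilde O(1)=(\theta+o(1))\tau.$$
Applying (6) to $\mathbf g'$ gives $N-N'=(\theta+o(1))\tau$.

**Step 3: the winner does not follow.** Suppose that $j=J'$ and $j'=J$ satisfy $h=j'-j>\tau/L$. Both are within $2\tau L$ of $N$. We evaluate (2) at $\mathbf g'-\mathbf g$. Its third sum is zero.

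First consider the terms containing $\varepsilon$. For $i<b$, the quantity $D_{j-i}$ involves only drops $d_k$ with $K\le k<m-K$. Each drop occurs for at most $h$ values of $i$. Hence $\sum_{i<b}D_{j-i}\le hQ$, and likewise $\sum_{i>m-b}D_{i-j'+1}\le hQ$. Also,
$$D_j+D_{m+1-j'}\le q=\tilde O(hQ/\sqrt m).$$
Since $b=\tilde O(\sqrt m)$, the terms containing $\varepsilon$ have total absolute value $\tilde O(\varepsilon hQ)$.

The terms containing $\lambda$ are all nonnegative. For $\lceil m/5\rceil\le k<K$, the drop $d_k$ occurs in $D_{i-j'+1}$ for the $h$ consecutive indices $k+j\le i<k+j'$. These indices lie in $[0.6m,m]$, and by regularity their gaps sum to at least $h/2$. So these terms contribute at least
$$\lambda hB/2\ \ge\ \varepsilon hQ\,m^{\gamma/2}/2.$$
The total is nonnegative, contradicting (8). Therefore $J'\ge J-\tau/L$.

**Step 4: conclusion.** By Steps 2 and 3, $X'\ge X+\theta-o(1)$ with probability $1-o(1)$. Fix $A>2$ and let $F$ be $X$ truncated to $[-A,A]$. Then
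$$\mathbb EF'-\mathbb EF\ge\theta\Pr(|X|\le A-1)-o(1)\ge\theta\big(1-(A-1)^{-2}\big)-o(1).$$
Since $F^2\le Y^2/\tau^2$, (9) gives
$$\liminf_{m\to\infty}\frac{\mathbb E[Y^2]}{\tau^2}\ \ge\ \frac{\theta^2}{e^{\theta^2}-1}\big(1-(A-1)^{-2}\big)^2.$$
Let $A\to\infty$ and $\theta\to0$. ∎

**Lemma 4 (Sloped Centre).** *If $Q>Bm^{-1/2-\gamma}$, then $\mathbb E[Y^2]\ge m^{1/2+2\gamma-o(1)}$.*

*Proof.* Let $t=\lfloor m^{1/3-\gamma}\rfloor$ and $\nu=\lfloor\sqrt m/t\rfloor$. Partition $[K-20t\nu,K)$ into $\nu$ blocks of length $20t$.

**Step 1: many blocks have a small drop.** The function $P(k)=s_k-s_{m-K}$ is nonincreasing. On $[K-20t\nu,K]$ it lies between $Q>0$ and $Q+B\le mQ$. So at least half of the blocks $[y,y+20t)$ satisfy $\ln\big(P(y)/P(y+20t)\big)\le2L/\nu$. Fix such a block and write $P_0=P(y+20t)$. Then
$$s_y-s_{y+20t}=\tilde O(P_0t/\sqrt m),\qquad B\le P_0\,m^{1/2+\gamma}. \tag{10}$$

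Set $\lambda=96t/m$, $\varepsilon=t^{-1/2}m^{-\gamma/4}$, and
$$\eta_i=\lambda\,\mathbf 1[i<m/4]+\varepsilon\,\mathbf 1[y+13t\le i<y+14t].$$
Let $\mathcal A$ be the event that $\mathbf g$ is regular and $y+16t\le N<y+17t$. On $\mathcal A$, (5) and (6) give
$$T'(x_k'-\tfrac12)=k-N+12t+o(t)$$
for every $k$ in the block. Hence $y+3t\le N'<y+6t$.

**Step 2: one of the two elections has a large error.** On $\mathcal A$, suppose that both $|J-N|\le t$ and $|J'-N'|\le t$. Then
$$j=J'\in[y+2t,\,y+7t],\qquad j'=J\in[y+15t,\,y+18t].$$
We again evaluate (2) at $\mathbf g'-\mathbf g$.

Each $i\in[y+13t,y+14t)$ occurs in the third sum and satisfies $j'-i\le i-j+1$. By feasibility, its coefficient is at least $s_{j'}-s_{m+1-j}\ge P_0$. These indices contribute at least
$$\varepsilon P_0t/2=\tfrac12P_0\,t^{1/2}m^{-\gamma/4}.$$

For $i<m/4$, the quantity $D_{j-i}$ involves only drops $d_k$ with $\lceil m/5\rceil\le k<K$. So $\sum_{i<m/4}D_{j-i}\le20tB$. Also $D_j\le s_y-s_{y+20t}$. By (10), these indices contribute at most
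$$\tilde O\big(\lambda(tB+P_0t\sqrt m)\big)=\tilde O\big(P_0\,t^2m^{-1/2+\gamma}\big)$$
in absolute value.

The first contribution exceeds the second by a factor of at least $m^{\gamma/4-o(1)}$. This contradicts (8). So on $\mathcal A$, at least one of $\mathbf g,\mathbf g'$ belongs to the event
$$\mathcal B=\{\,y\le N<y+20t\ \text{ and }\ |J-N|>t\,\}.$$

**Step 3: change of measure.** The map $\mathbf g\mapsto\mathbf g'$ is injective. Its Jacobian times the ratio of densities is
$$\prod_i(1+\eta_i)e^{-\eta_ig_i}\ \ge\ \exp\Big(-\sum_i\eta_i^2-\sum_i\eta_i(g_i-1)\Big).$$
For regular $\mathbf g$, both sums are $o(1)$, because $L^2(\lambda\sqrt m+\varepsilon\sqrt t)\to0$. So the image of any measurable subset of $\mathcal A$ has at least half the probability of that subset. Step 2 now gives $\Pr(\mathcal A)\le3\Pr(\mathcal B)$.

**Step 4: summing over blocks.** For $k=m/2-H-O(\sqrt m)$, Stirling's formula gives
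$$\Pr(N=k)=m^{-1/2}\exp\big(-2(k-m/2)^2/m+O(1)\big)=m^{-2/3+4\gamma-o(1)}.$$
Hence $\Pr(\mathcal B)\ge t\,m^{-2/3+4\gamma-o(1)}$. The events $\mathcal B$ for different blocks are disjoint, and at least $\nu/2$ blocks qualify. Therefore $\Pr(|J-N|>t)\ge m^{-1/6+4\gamma-o(1)}$. Multiplying by $t^2$ proves the lemma. ∎

### A.3 The Plateau Vector

*Proof of Theorem 3.* By Theorem 2, only the upper bound is needed. Use the notation of Definition 2, put $K=m/2-H$ and $e_k=\mathbf 1[|z_k|>H]$, and let $\mathbf g$ be regular. For $z_k\le V$, write $d_k=e_k+c_k$. Then $0\le c_k\le4V/m$ and $\sum_kc_k=\tilde O(1)$.

**Step 1: the winner is central.** If $z_j<-V$, then $d_{m-j}=2$ and $d_1=\dots=d_j=1$. So (3) gives $\Delta_j\ge2C_j>0$. Symmetrically, $\Delta_j\le2C_j<0$ if $z_j>V$. Thus every $j$ with $\min(J,N)\le j<\max(J,N)$ has $|z_j|\le V$.

**Step 2: the score increments.** Let $z=z_j\in[-V,V]$, and define
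$$\xi_j=\sum_{k\le j,\ e_k=0}(g_{j-k}-1)-\sum_{k\le m-j,\ e_k=0}(g_{j+k}-1).$$
The first sum has $2(z-\beta(z))+O(1)$ more terms than the second. Both $\sum_{i>j}g_i$ and $\sum_{i<j}g_i$ equal $m/2+\tilde O(\sqrt m)$. We can therefore split (3) into three parts:
$$
\begin{aligned}
d_{m-j}\sum_{i>j}g_i-d_j\sum_{i<j}g_i&=e_jC_j-2z+4\beta(z)+\tilde O(1),\\
\sum_{k\le m-j}d_kg_{j+k}-\sum_{k\le j}d_kg_{j-k}&=C_j+2z-2\beta(z)+\xi_j+\tilde O(1),\\
g_j(s_{j+1}-s_{m+1-j})&=-2\beta(z)g_j+\tilde O(1).
\end{aligned}
$$
Adding them gives
$$\Delta_j=(1+e_j)C_j+\xi_j-2\beta(z_j)(g_j-1)+\tilde O(1). \tag{11}$$
By regularity, $\xi_j=\tilde O(m^{1/4})$. By (6), $C_j=2(N-j)+\tilde O(m^{1/4})$. Lemma 2 with $j_0=N$ now gives
$$|J-N|=\tilde O(m^{1/3}),\qquad (x_J-\tfrac12)^2=\tilde O(m^{-4/3}). \tag{12}$$

**Step 3: outside the plateau.** Let $\mathcal A$ be the event that $\mathbf g$ is regular and $|N-m/2|\le H-m^{0.4}$. By Hoeffding's inequality, $\Pr(\mathcal A^c)=O(m^{-1/6}e^{-\sqrt L/6})$. The factor $e^{-\sqrt L/6}$ decays faster than any power of $L$. So by (12), $\mathcal A^c$ contributes $o(m^{-3/2})$ to the expected loss.

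**Step 4: inside the plateau.** For $|z_j|\le H$, (11) reads $\Delta_j=C_j+\xi_j+\tilde O(1)$, where
$$\xi_j=\sum_{i=0}^{j-K}(g_i-1)-\sum_{i=j+K}^m(g_i-1).$$
On $\mathcal A$, this applies to $J-1$ and $J$, by (12). The quantity $C_j+\xi_j$ changes by $\tilde O(1)$ between these two indices, and $\Delta_{J-1}\ge0\ge\Delta_J$. Hence $C_J+\xi_J=\tilde O(1)$, and (6) gives
$$2T(x_J-\tfrac12)=\xi_J+\tilde O(1).$$

Let $\xi^\circ=\xi_{\lfloor m/2\rfloor}$. It is a sum of $2H+2$ independent centred terms of variance one. For $1\le r\le H$, Doob's inequality bounds the $L^4$ norm of $\max_{|z_j|\le r}|\xi_j-\xi^\circ|$ by $O(\sqrt r)$.

Take $r=\sqrt m\,L^{1/4}=o(H)$. By (12) and Chebyshev's inequality, $\Pr(|z_J|>r)\to0$. Splitting on this event and applying Cauchy–Schwarz,
$$\mathbb E\big[(\xi_J-\xi^\circ)^2\mathbf 1_{\mathcal A}\big]\le O(r)+O(H)\sqrt{\Pr(|z_J|>r)}=o(H).$$
It follows that
$$\mathbb E\big[(x_J-\tfrac12)^2\mathbf 1_{\mathcal A}\big]\le(1+o(1))\frac{2H}{4m^2}=(1+o(1))\sqrt{\frac L{48}}\;m^{-3/2}.$$
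Equations (1), (4) and (12) complete the proof. ∎

### A.4 Borda

*Proof of Theorem 4.* With all drops equal to one, (3) becomes
$$\Delta_j=2C_j+(m-2j)g_j. \tag{13}$$
This is positive for $j<\min(N,m/2)$ and negative for $j>\max(N,m/2)$. For regular $\mathbf g$, therefore, $|J-m/2|\le V+1$.

Let $j_0$ be an integer nearest to $(2N+m/2)/3$. For $|j-m/2|\le V+1$, (6) gives
$$\Delta_j=6(j_0-j)+(m-2j)(g_j-1)+\tilde O(m^{1/4}).$$
By Lemma 2 and (6),
$$T(x_J-\tfrac12)=\frac{m/2-N}{3}+\tilde O(m^{1/3}).$$
Since $\operatorname{Var}N=m/4$, equations (1) and (4) give regret $(\kappa_p+o(1))/(36m)$. ∎

### A.5 The Comb Vector

*Proof of Theorem 5.* Use the notation of Definition 3 and put $H=m/2-K$. Assume that $\mathbf g$ is regular and $|N-m/2|\le H/2$. By Hoeffding's inequality, this fails with probability $O(m^{-2})$. By Lemma 1, it suffices to bound the loss of every maximizer of $S_j$.

**Step 1: every maximizer is a tooth.** Write $s_k^{\rm comb}=m-k+\delta_k$, and split $S_j=S_j^{\rm Borda}+S_j^\delta$ accordingly. The vector $\delta$ is nonnegative and supported on $\mathcal T$, and $\sum_k\delta_k=\tilde O(m)$. The set $\mathcal T$ is symmetric under $k\mapsto m+1-k$.

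If $j\notin\mathcal T$, then $\delta_j=\delta_{m+1-j}=0$, so $S_j^\delta=\tilde O(m)$. If $j\in\mathcal T$, then one of $\delta_j,\delta_{m+1-j}$ is at least $H/2$, so $S_j^\delta\ge mH/5$.

The Borda winner and all teeth lie within $V+1$ of $m/2$, where the increments (13) are $\tilde O(\sqrt m)$. So at every tooth, $S_j^{\rm Borda}$ is within $\tilde O(m)$ of its maximum. Every tooth therefore outscores every other index.

**Step 2: comparing consecutive teeth.** Let $j$ and $j'=j+h$ be teeth. For the indices $k$ that occur in (2),
$$D_k=h\quad(k\notin\mathcal T),\qquad D_k=\frac{2(k-K)+h}m=\tilde O(m^{-1/2})\quad(k\in\mathcal T).$$
Put $a=(m+1-j'-K)/h$ and $b=(j-K)/h$. The first two sums in (2) split into
$$D_{m+1-j'}\sum_{i\ge j'}g_i-D_j\sum_{i<j}g_i=h(a-b)+\tilde O(1)$$
and
$$\sum_{i\ge j'}g_iD_{i-j'+1}-\sum_{i<j}g_iD_{j-i}=hT(1-x_j-x_{j'})-h\sum_{r=0}^ag_{m-rh}+h\sum_{r=0}^bg_{rh}+\tilde O(1).$$

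In the third sum of (2), we have $|s_{j'-i}-s_{i-j+1}|\le h$, because both ranks are at most $h$. Also $|s_{j'}-s_{m+1-j}|\le1$, because both ranks are teeth. So the third sum is $O(h^2)$.

Let $\Xi$ be the largest absolute value of the partial sums $\sum_{r=0}^c(g_{rh}-1)$ and $\sum_{r=0}^c(g_{m-rh}-1)$ over $c\le3H/h$. The term $h(a-b)$ cancels the means of the two sums over $r$, which leaves
$$S_{j'}-S_j=h\big(T(1-x_j-x_{j'})+O(\Xi+h)\big). \tag{14}$$

**Step 3: locating the winner.** Let $j$ be a maximizer. If $x_j<1/2$, then $j\le N$, so $j$ is not the last tooth. We have $S_{j+h}\le S_j$ and $T(x_{j+h}-x_j)=O(h)$. So (14) gives $T(1-2x_j)=O(\Xi+h)$. If $x_j>1/2$, comparing with the preceding tooth gives the same bound on $T(2x_j-1)$.

By Doob's inequality, $\mathbb E[\Xi^2]=O(H/h)$. Hence
$$R_p(\mathbf s^{\rm comb})=O\Big(\frac{H/h+h^2}{m^2}\Big)=O\big(m^{-5/3}L^{1/3}\big).$$
The comparison with feasible vectors follows from Theorem 2. ∎
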